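# Instance-wise Trade-offs between Regret, Estimation and Certification in Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An assortment experiment must be accurate under every demand model, but the seller pays its regret only under the true one. We determine how small that regret can be in multinomial logit (MNL) bandits with $N$ products, any capacity $K$ and bounded attractions $v$. On every instance, we require error at most $\varepsilon$ in the choice probabilities, and hence the revenues, of all feasible assortments at once. We assume a horizon $T=\widetilde\Omega(NK^2/\varepsilon^2)$ and work up to logarithmic factors and an additive $\widetilde O(\sqrt{NT})$.

The answer is an explicit function $\Gamma_\ell(v)\le\min\{N,\ell\|v\|_1\}$. Given any list of demand forecasts, our policy has regret $\Gamma_\ell(v)/\varepsilon^2$ whenever one of the first $2^\ell$ is accurate to a small constant times $\varepsilon$. It remains valid if all of them are wrong. Near every instance there is a list for which this is optimal, and for $\ell=1$ the lower bound holds at the instance itself. Certifying a model can thus be $K$ times cheaper than learning it, and no policy is optimal on all instances. We also show that $\Gamma_1/\varepsilon^2$ is the only extra regret needed to make a model-based experiment valid on all instances, up to a constant factor in accuracy and a polylogarithmic factor in the horizon.

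## 1 Introduction

A seller who experiments with assortments loses revenue in exchange for a demand model that can be reused in later decisions. Simchi-Levi & Wang (2025) measured this exchange in multi-armed bandits by the product of the estimation error and the square root of the regret. For capacitated MNL bandits, the anonymous paper cited here as [A] shows that the worst-case product is $\widetilde\Theta(\sqrt N)$ for attraction parameters. For the revenues of all assortments, it leaves a gap between $\Omega(1)$ and $\widetilde O(K\sqrt N)$.

Appendix A of [A] raises a further issue. A lemma of Simchi-Levi and Wang asserts that low regret on any one instance forces a large worst-case error. The authors of [A] refute it with a policy that recognizes a deterministic instance and stops exploring. They then replace the lemma by a worst-case bound. However, the lemma addressed what a seller most needs to know, namely the cost of a guarantee in her own market. Two questions remain.

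> *(i) What is the least regret, at a given instance, of an experiment that is accurate on every instance?*
>
> *(ii) On how many instances can one experiment be that cheap?*

In this work we answer both. For revenue estimation, the effect found in [A] persists with noisy choices and inexact forecasts, and it can be worth a factor of $K$.

### 1.1 Our Contributions

Unless stated otherwise, the results assume bounded attractions and $T=\widetilde\Omega(NK^2/\varepsilon^2)$. This summary omits logarithmic factors and an additive $\widetilde O(\sqrt{NT})$.

**A lower bound at every instance.** Any experiment that is $\varepsilon$-accurate everywhere pays at least $\Gamma_1(u)/\varepsilon^2$ at each instance $u$. On a set of $2^{\widetilde O(\ell)}$ instances near $u$, it pays at least $\Gamma_\ell(u)/\varepsilon^2$ somewhere (Theorem 3.1).

**A matching algorithm.** A randomized audit estimates a forecast's worst error over all assortments, to a constant factor and down to $\varepsilon$, with regret $\Gamma_1/\varepsilon^2$ (Theorem 4.1). It yields a policy that attains $\Gamma_\ell$ for any list of forecasts, without knowing $\ell$ (Theorem 4.2). It also reduces the set of achievable regret functions to ordinary minimax problems (Theorem 4.3).

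**Extensions to other estimands.** For attractions, one policy is optimal at all instances simultaneously (Theorem 5.1). For an arbitrary estimand and an unrestricted horizon, the cost of certifying an exact instance is the value of a linear program (Theorem 5.2).

Table 1: Bounds on $\varepsilon^2\cdot\mathrm{Reg}_T$, with the conventions above.

| Reference | Estimand | Regret measured at | Upper bound | Lower bound |
|---|---|---|---|---|
| [A] | Attractions | Worst instance | $N$ | $N$ (if $K\le N/8$) |
| [A] | All revenues | Worst instance | $K^2N$ | $1$ |
| Corollary 4.4 | All revenues | Worst instance | $N$ | $N$ |
| Theorems 3.1, 4.2 | All choice probabilities | Any given instance | $\Gamma_1$ | $\Gamma_1$ |
| Theorems 3.1, 4.2 | All choice probabilities | Hardest nearby list of length $2^\ell$ | $\Gamma_\ell$ | $\Gamma_\ell$ |
| Theorem 5.1 | Attractions | All instances at once | $\sum_i\delta_iv_i$ | $\sum_i\delta_iv_i$ |

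### 1.2 Related Works

**Regret and estimation.** Zuo & Qin (2026) characterize an oracle frontier for the largest first-order variance among prespecified revenue contrasts. Ma, Cai & Wei (2026) prove same-instance lower bounds for confidence intervals, with coverage for one linear functional at a time. Both criteria treat targets separately, whereas the gap between $\Gamma_1$ and $\Gamma_\infty$ comes from controlling all assortments simultaneously. Chierichetti et al. (2026) show that $\Theta(N\log N/\varepsilon^2)$ queries are necessary and sufficient to learn all choice distributions of an MNL with arbitrary weights. Their model has no regret and no compulsory outside option.

**Testing before learning.** Our audit adapts the precision sampling of Andoni, Krauthgamer & Onak (2011). Chen et al. (2017) use a related multiscale sampling of arms to test a vector of means. Conditional samples are known to make identity testing of one distribution cheap (Canonne, Ron & Servedio, 2015), even with tolerance (Narayanan, 2021). Testing advice before using it appears in Bhattacharyya et al. (2025). With a fixed allocation, honest confidence sets can adapt only to a limited extent (Li, 1989). Our contribution is the sharp price, in regret and instance by instance, of a guarantee over all assortments. The lower bound combines Assouad's method with a version of the weighted counts of [A].

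### 1.3 Notations

We write $v(S)=\sum_{i\in S}v_i$ and $L=\log T$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the attraction bound $V$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $L$.

## 2 Preliminaries

**MNL choice models.** Fix $N\ge2$, $1\le K\le N$, $V\ge1$ and known revenues $r\in[0,1]^N$. An instance is an unknown $v\in\mathcal V=[0,V]^N$. Set $v_0=1$ and $r_0=0$. When offered $S$ with $|S|\le K$, a customer chooses $i\in S\cup\{0\}$ with probability
$$P_v(i\mid S)=v_i/Z_S,\qquad Z_S=1+v(S).$$
Let $R(S,v)$ be the expected revenue, $R^*$ its maximum, and $\Delta(S)=R^*-R(S,v)$. A policy $\pi$ has regret $\mathrm{Reg}_T(\pi,v)=\mathbb E_v\sum_{t\le T}\Delta(S_t)$.

**Honest experiments.** Our loss is
$$D(v,w)=\max_{|S|\le K}\mathrm{TV}\big(P_v(\cdot\mid S),P_w(\cdot\mid S)\big).$$
It dominates the revenue error $D_r(v,w)=\max_{|S|\le K}|R(S,v)-R(S,w)|$ of [A], for every revenue vector at once. A pair $(\pi,\widehat v)$ is **$\varepsilon$-honest** if $\mathbb E_vD(\widehat v,v)\le\varepsilon$ for all $v\in\mathcal V$.

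**Assumption 2.1 (Long horizon).** *We have $\varepsilon\le c_0$ and $T\ge C_0NK^2L^{12}/\varepsilon^2$, for a small constant $c_0$ and a large constant $C_0$.*

In the parametrization $\varepsilon=(N/T)^{(1-\alpha)/2}$ of [A], this holds for each $\alpha\in(0,1/2]$ once $T$ exceeds a polynomial in $N$.

**The price of information.** Put $g_i=v_i(r_i-R^*)$, and let $\lambda$ be the positive part of the $K$-th largest $g_i$. The *reduced cost* of product $i$ is $\delta_i(v)=(\lambda-g_i)_+$. For $\ell\in[1,\infty]$, define
$$\Gamma_\ell(v)=\min_{y\ge0,\ \sum_iy_i\le1}\ \sum_{i=1}^N\frac{\delta_i(v)\,v_i}{b_i\,(b_i+1/\ell)},\qquad b_i=v_i+\frac1K+y_i. \tag{1}$$
The weighted count of product $i$ under a policy is $x_i(v)=\mathbb E_v\sum_t\mathbf 1\{i\in S_t\}/Z_{S_t}$. Let $\mathbb P_v$ be the law of the whole history.

**Lemma 2.2.**

1. $\delta_i(v)=\min_{S\ni i}Z_S\Delta(S)\le v_i+1/K$.
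2. $\mathrm{Reg}_T(\pi,v)\ge\sum_i\delta_i(v)x_i(v)$.
3. $\mathrm{KL}(\mathbb P_v\|\mathbb P_w)\le\sum_{i:v_i\ne w_i}x_i(v)(v_i-w_i)^2/w_i$.
4. *If $\|v-u\|_1\le\rho\le1/2$, then $|\delta_i(v)-\delta_i(u)|\le2(1+V)\rho$ and $\Gamma_\ell(v)\le4\Gamma_\ell(u)+C\rho NK$.*

Part 1 with $y=0$, and the bound $b_i\ge1/K$, give the following for $\ell\le\ell'<\infty$:
$$\Gamma_\ell\le\min\{N,\ell\|v\|_1\},\qquad \Gamma_\ell\le\Gamma_{\ell'}\le\frac{\ell'}{\ell}\Gamma_\ell,\qquad \Gamma_\infty\le\Big(1+\frac K\ell\Big)\Gamma_\ell. \tag{2}$$

For positive weights $b$, let $\|h\|_b$ be the unique $\theta\ge0$ with $\sum_i(|h_i|-\theta b_i)_+=\theta$. The next lemma removes the maximum over assortments.

**Lemma 2.3.** *Let $v,w\in\mathcal V$ and $a_i=v_i+1/K$. Suppose $a_i\le b_i\le3a_i+y_i$, where $y\ge0$ and $\sum_iy_i\le1$. With $\kappa=1/(4(1+V)(2+V))$,*
$$\kappa\min\{1,\|w-v\|_b\}\le D(v,w)\le5\|w-v\|_b .$$
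*If all $r_i\ge\underline r>0$, the left inequality also holds for $D_r$, with $\kappa\underline r^2$ in place of $\kappa$.*

Both lemmas are proved in Appendix A.

## 3 Fundamental Limits at Every Instance

**Theorem 3.1.** *Fix $u\in\mathcal V$, an integer $\ell\ge1$ and $\varepsilon\le c_0$. There is a set $\mathcal W\ni u$ of at most $(2N+2)^{\ell-1}$ instances, each with $\|v-u\|_1\le C\varepsilon$, such that every $\varepsilon$-honest pair, with any horizon, satisfies*
$$\max_{v\in\mathcal W}\mathrm{Reg}_T(\pi,v)\ \ge\ \frac{c\,\Gamma_\ell(u)}{\varepsilon^2\log^6(2N)}-\frac{CNK}{\varepsilon}.$$
*If all $r_i\ge\underline r>0$, the same holds when only the revenues must be estimated. The constants then also depend on $\underline r$.*

For $\ell=1$ we have $\mathcal W=\{u\}$, so the theorem is a valid MNL counterpart of the refuted lemma. Under Assumption 2.1, $NK/\varepsilon\le\sqrt{NT}$. The proof is in Appendix B.

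**Example 3.2.** Let $u_1=r_1=1$, and let $u_i=1/K$ and $r_i=1/4$ for $i\ge2$. Then $R^*=1/2$, $\delta_1=0$, and $\delta_i\asymp1/K$ for $i\ge2$. For any feasible $y$, at least half of these products have $y_i\le4/K$. Hence
$$\Gamma_\ell(u)\asymp\frac NK\min\{\ell,K\}.$$
In the uncapacitated case, this ranges from a constant to $N$.

## 4 An Algorithm Attaining the Limits

### 4.1 An Algorithm for Certification

A *probe* of product $i$ repeats an assortment $S\ni i$ until the first no-purchase, and counts the sales of $i$. The count is geometric, with mean $v_i$ and variance $v_i(1+v_i)$ (Agrawal et al., 2019). A probe has expected length $Z_S$ and expected regret $Z_S\Delta(S)$.

Our policies begin with a *calibration* phase of regret $\widetilde O(\sqrt{NT})$, described in Appendix C.1. For each $i$ it returns an assortment for probing $i$, and rough estimates $\bar v_i$ and $\bar d_i$ of the attraction and the cost of a probe. Let $b^{(\ell)}$ be the optimal weights in (1) when $(\bar v,\bar d)$ replaces $(v,\delta)$.

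To *measure $i$ to precision $\tau$*, take the median of $\lceil40L\rceil$ batch means, each based on $\max\{1,\lceil4(1+V)\bar v_i/\tau^2\rceil\}$ fresh probes. Then clip the result to $[0,V]$.

---
**Algorithm 1** `audit`$(\mathcal W,\ell,\gamma)$

**Input:** a set $\mathcal W\subseteq\mathcal V$ of at most $2^\ell$ forecasts, and a level $\gamma\in[\varepsilon,1]$.

1. Set $\theta=\gamma/240$, $n=\lceil8\ell+40L\rceil$ and $b=b^{(\ell)}$.
2. For $i\le N$ and $k\le n$, draw independent uniform $U_{ik}\in[0,1]$. Set $\tau_{ik}=\theta(b_i+4U_{ik})$.
3. Measure each $i$ once, to precision $\min_k\tau_{ik}$, obtaining $\widetilde v_i$.
4. Trial $k$ *objects* to $w$ if $|\widetilde v_i-w_i|>2\tau_{ik}$ for some $i$.
5. Accept each $w\in\mathcal W$ to which fewer than $n/2$ trials object.
---

Every product is measured coarsely, which exposes errors concentrated on a few products. A random minority is measured finely, which exposes errors spread over many. Put $c_1=\kappa/240$.

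**Theorem 4.1.** *Under Assumption 2.1, calibration followed by Algorithm 1 has expected regret $\widetilde O(\Gamma_\ell(v)/\gamma^2+\sqrt{NT})$ at every $v$. With probability at least $1-T^{-2}$, it ends within $T$ rounds, accepts every $w\in\mathcal W$ with $D(v,w)\le c_1\gamma$, and rejects every one with $D(v,w)>\gamma/2$.*

*Moreover, for any single forecast $w$, regret $\widetilde O(\Gamma_1(v)/\varepsilon^2+\sqrt{NT})$ suffices to compute $\widehat e$ such that, with probability at least $1-T^{-2}$,*
$$D(v,w)\le\widehat e\le C\max\{D(v,w),\varepsilon\}.$$

The intervals $R(S,w)\pm\widehat e$ therefore cover the revenues of all assortments simultaneously. Their width follows the forecast's actual error, however the forecast was produced.

### 4.2 Tracing the Instance-wise Frontier

---
**Algorithm 2** Certify or learn

**Input:** a list of forecasts $w^1,w^2,\ldots\in\mathcal V$, possibly empty.

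1. Calibrate.
2. For each $\ell\in\{1,2,4,\ldots\}$ with $\ell<K$, audit the first $2^\ell$ forecasts at level $\varepsilon$. If one is accepted, take it as $\widehat v$ and go to Step 4.
3. Measure each $i$ to precision $\varepsilon b^{(\infty)}_i/10$, and take the results as $\widehat v$.
4. Run MNL-UCB (Agrawal et al., 2019) for the remaining rounds.
---

Let $\ell(v)$ be the least integer $\ell\ge1$ such that $D(v,w^j)\le c_1\varepsilon$ for some $j\le2^\ell$. Set $\ell(v)=\infty$ if there is none.

**Theorem 4.2.** *Under Assumption 2.1, Algorithm 2 is $\varepsilon$-honest for every list. At every $v\in\mathcal V$,*
$$\mathrm{Reg}_T(\pi,v)=\widetilde O\big(\Gamma_{\ell(v)}(v)/\varepsilon^2+\sqrt{NT}\big).$$

Take the set $\mathcal W$ of Theorem 3.1 as the list. By (2) and Lemma 2.2(4), the two theorems then match for every $u$ and $\ell$, up to logarithmic factors and the additive terms.

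**Remark (Untrusted feature models).** Consider any family of instances indexed by $[0,1]^d$ that is $T$-Lipschitz in the sup norms. Since $D(v,w)\le K\|v-w\|_\infty$, it has a $c_1\varepsilon/2$-net of size $2^{O(dL)}$. With this net as its list, Algorithm 2 has regret $\widetilde O(d\|v\|_1/\varepsilon^2+\sqrt{NT})$ at instances within $c_1\varepsilon/2$ of the family. It stays accurate everywhere else. Its running time is linear in the size of the net.

Structured families may be cheaper to learn than their size suggests. The next theorem covers all of them. Call $F:\mathcal V\to[1,T]$ **$\gamma$-learnable under promises** if, for every $B\ge1$, some pair with horizon $T$ has expected loss at most $\gamma$ and regret at most $B$ on $\{v:F(v)\le B\}$. Nothing is required of that pair on other instances.

**Theorem 4.3.** *Suppose Assumption 2.1 holds.*

*(i) If an $\varepsilon$-honest pair has regret at most $F$ everywhere, then $F$ is $\varepsilon$-learnable under promises, and $\Gamma_1(v)/\varepsilon^2=\widetilde O(F(v)+\sqrt{NT})$ for all $v$.*

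*(ii) If $F$ is $(c_1\varepsilon/8)$-learnable under promises, then some $\varepsilon$-honest pair with horizon $O(TL^2)$ has regret*
$$\widetilde O\big(F(v)+\Gamma_1(v)/\varepsilon^2+\sqrt{NT}\big)\quad\text{for all }v.$$

**Corollary 4.4.** *Suppose Assumption 2.1 holds.*

*(i) If $T\le N/\varepsilon^4$, estimating all revenues to expected error $\varepsilon$ has minimax regret $\widetilde\Theta(N/\varepsilon^2)$ over $(v,r)$, for every $K$.*

*(ii) If $T\le N/(K^2\varepsilon^4)$ and $r$ is as in Example 3.2, then every $\varepsilon$-honest pair has an instance where its regret is $\widetilde\Omega(K)$ times that of another $\varepsilon$-honest pair. The latter also attains the rate in (i).*

Part (i) closes the revenue gap of [A] in this range of horizons. The factor in (ii) is the largest possible, apart from the additive terms, because $\Gamma_\infty\le(K+1)\Gamma_1$. The proofs are in Appendix C.

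## 5 Extensions

**Attraction estimation.** For the main loss of [A], forecasts give no polynomial saving in the leading term.

**Theorem 5.1.** *Suppose Assumption 2.1 holds. Every pair with $\sup_v\mathbb E_v\|\widehat v-v\|_\infty\le\varepsilon$ satisfies*
$$\mathrm{Reg}_T(\pi,v)\ge\frac{\sum_i\delta_i(v)v_i}{256\,\varepsilon^2}\quad\text{for all }v.$$
*One such pair has regret $\widetilde O(\sum_i\delta_i(v)v_i/\varepsilon^2+\sqrt{NT})$ for all $v$.*

**Arbitrary estimands.** To certify an answer at $u$, an experiment must rule out the set $\mathcal A\subseteq\mathcal V$ of instances on which that answer is unacceptable. Call $x\in\mathbb R_+^N$ *separating* if
$$\sum_ix_i(\sqrt{w_i}-\sqrt{u_i})^2\ge1\quad\text{for all }w\in\mathcal A.$$

**Theorem 5.2.** *Fix any $u\in\mathcal V$ and $\mathcal A\subseteq\mathcal V$.*

*(i) Suppose a finite-horizon experiment tests $u$ against $\mathcal A$ with error probabilities at most $1/4$. Then its regret at $u$ is at least $c\sum_i\delta_i(u)x_i$ for some separating $x$.*

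*(ii) For every separating $x$ and $\beta\in(0,1/4]$, there is a test with error probabilities at most $\beta$ whose regret at $u$ is at most $C\log^3(N/\beta)\sum_i\delta_i(u)x_i$. It has finite expected length and is not subject to a horizon.*

Two-point lower bounds are thus tight at a single instance up to logarithms, with no term for the size or geometry of $\mathcal A$. The proofs are in Appendix D.

## 6 Conclusions

The cost of an honest assortment experiment ranges from $\Gamma_1/\varepsilon^2$, for certifying a model, to $\Gamma_\infty/\varepsilon^2$, for learning one. The logarithm of the number of candidate models governs the transition. Our guarantees hold within the MNL class, and the constants depend on $V$. We do not treat horizons between $N/\varepsilon^2$ and $NK^2/\varepsilon^2$, where several products may need to be probed at once.

## References

[A] Anonymous. Optimal trade-offs between regret and estimation in capacitated multinomial logit bandits. Manuscript under review.

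S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019. arXiv:1706.03880.

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

A. Bhattacharyya, D. Choo, P. George John, and T. Gouleakis. Learning multivariate Gaussians with imperfect advice. *ICML*, 2025.

C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44(3), 2015.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.

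K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17(3), 1989.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

S. Narayanan. On tolerant distribution testing in the conditional sampling model. *SODA*, 2021.

D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, 71(6), 2025.

J. Zuo and H. Qin. The revenue cost of inference in online assortment optimization. arXiv:2501.19277, revised version, 2026.

## A Proofs for Section 2: Preliminaries

For every feasible $S$, the triangle inequality gives
$$\mathrm{TV}\big(P_v(\cdot\mid S),P_w(\cdot\mid S)\big)\le\frac{\sum_{i\in S}|v_i-w_i|}{1+v(S)}. \tag{3}$$

### A.1 Proof of Lemma 2.2

**Parts 1 and 2.** We have $Z_S\Delta(S)=R^*-g(S)$. Therefore
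$$R^*=\max_{|S|\le K}g(S)=K\lambda+\sum_i(g_i-\lambda)_+.$$
Since $g_i=\lambda+(g_i-\lambda)_+-\delta_i$, it follows that $Z_S\Delta(S)\ge\sum_{i\in S}\delta_i$. Dividing by $Z_S$ and summing over rounds proves Part 2.

If $g_i\ge\lambda$, some optimal assortment contains $i$. Otherwise, take $i$ together with the at most $K-1$ products of largest positive $g_j$. This set has $Z_S\Delta(S)=\lambda-g_i$. Finally, $\lambda\le R^*/K\le1/K$ and $-g_i\le v_i$.

**Part 3.** Using $\log z\le z-1$ twice, the divergence in one round satisfies
$$\sum_{i\in S}\frac{v_i}{Z_S}\log\frac{v_i}{w_i}+\log\frac{1+w(S)}{Z_S}\le\frac1{Z_S}\sum_{i\in S}\Big(v_i\log\frac{v_i}{w_i}+w_i-v_i\Big)\le\frac1{Z_S}\sum_{i\in S}\frac{(v_i-w_i)^2}{w_i}.$$
Apply the chain rule.

**Part 4.** By (3), $R^*$ changes by at most $\rho$. Each $g_i$, and hence $\lambda$, changes by at most $(1+V)\rho$. This proves the first claim.

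Let $y$ and $b$ be optimal in (1) at $u$. At $v$, use $y_i'=y_i/2+|v_i-u_i|$, which is feasible and gives $b_i'\ge b_i/2$. Also,
$$\delta_i(v)v_i\le\delta_i(u)u_i+b_i|v_i-u_i|+C\rho v_i.$$
The three terms contribute at most $4\Gamma_\ell(u)$, $4K\rho$ and $C\rho NK$ to (1). ∎

### A.2 Proof of Lemma 2.3

Let $h=w-v$. For feasible $S$,
$$\sum_{i\in S}|h_i|\le\|h\|_b(1+b(S))\le5\|h\|_b(1+v(S)).$$
With (3), this gives the upper bound.

For the lower bound, fix $0<\theta<\min\{1,\|h\|_b\}$. There is a set $A$ on which $h$ has constant sign, $|h_i|>\theta a_i$, and $\sum_A|h_i|>\theta/2$.

If some $i\in A$ has $a_i\ge\underline r/4$, let $S=\{i\}$. Otherwise, add elements of $A$ to $S$ until $a(S)\ge\underline r/4$ or $A$ is exhausted. In the second case $a(S)\le\underline r/2$, so $|S|\le K$ and $R(S,v)\le\underline r/2$.

In both cases $v(S)\le V$, and
$$z:=\sum_{i\in S}|h_i|\ge\frac{\theta\underline r}4,\qquad r_i-R(S,v)\ge\frac{\underline r}{1+V}\quad(i\in S).$$
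Hence
$$|R(S,w)-R(S,v)|=\frac{\big|\sum_{i\in S}h_i(r_i-R(S,v))\big|}{1+w(S)}\ge\frac{\underline r}{1+V}\cdot\frac z{1+V+z}\ge\kappa\underline r^2\theta.$$
This proves the bound for $D_r$. Taking $r\equiv1$ proves it for $D$. ∎

## B Proof for Section 3: Fundamental Limits

Set $\rho=8(4V+10)\varepsilon/\kappa$. We choose $c_0$ so that $\rho\le1/4$. Write $a_i=u_i+1/K$ and $\omega_i=\delta_i(u)u_i$.

**Step 1: A homogeneous set of products.** Discard the products with $u_i=0$ or $\delta_i(u)<4(1+V)\rho$. Since $u_i/a_i^2\le K$, they contribute at most $C\varepsilon NK$ to (1), for any $y$. If none remain, the theorem is trivial.

Let $\omega_{\max}$ be the largest remaining $\omega_i$. Also discard the products with $\omega_i<\omega_{\max}/(NK^2)$. These contribute at most $\omega_{\max}$.

Partition the rest into $J\lesssim\log^2(2N)$ dyadic buckets, on each of which $\omega_i\in[\omega,2\omega)$ and $a_i\in[\alpha,2\alpha)$. For a bucket of $n$ products, put
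$$m=\min\{n,\lceil1/\alpha\rceil\},\qquad q=\min\{\ell,m\}.$$
Give each of its products $y_i=1/(Jn)$. Then $b_i\ge1/(Jm)$ and $b_i+1/\ell\ge1/(Jq)$. For the bucket maximizing $\omega nmq$, which we now fix, we obtain
$$\Gamma_\ell(u)\le C\varepsilon NK+4J^3\omega nmq. \tag{4}$$

**Step 2: The hard instances.** Let $M=\lfloor n/m\rfloor$, $s=\lfloor m/q\rfloor$ and $\eta=\rho/(qs)$. Inside the bucket choose disjoint groups $G_1,\ldots,G_q$, each consisting of $M$ blocks of $s$ products.

For $\sigma\in\{0,\ldots,M\}^q$, obtain $v^\sigma$ from $u$ by moving every product in block $\sigma_j$ of group $j$ by $\eta$. The move is upward if $u_i\le1/2$ and downward otherwise. If $\sigma_j=0$, group $j$ is unchanged.

Then $v^\sigma\in\mathcal V$, $v_i^\sigma\ge u_i/2$ and $\|v^\sigma-u\|_1\le\rho$. By Lemma 2.2(4), $\delta_i(v^\sigma)\ge\delta_i(u)/2$ on the bucket.

**Step 3: Honesty forces decoding.** Suppose $\sigma$ and $\sigma'$ differ in $k$ places. The two instances differ by $\eta$ on a set $E$ with $sk\le|E|\le2m$. The weights $b=v^\sigma+1/K$ satisfy $b(E)\le4m\alpha+\rho\le4V+9$. The definition of the norm gives $\|v^{\sigma'}-v^\sigma\|_b\ge\eta|E|/(1+b(E))$. By Lemma 2.3,
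$$D(v^\sigma,v^{\sigma'})\ge\frac{\kappa\rho k}{(4V+10)q}=\frac{8\varepsilon k}q.$$
Let $\widehat\sigma$ minimize $D(\widehat v,v^{\widehat\sigma})$. By the triangle inequality and honesty, $\widehat\sigma$ has at most $q/4$ wrong coordinates in expectation, under every $\sigma$.

**Step 4: Decoding costs regret.** Draw the $\sigma_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\ldots,M\}$. Let $\mathbb P^{j,p}$ be the law of the experiment when $\sigma_j$ is replaced by $p$. For $p\ge1$,
$$\mathbb P^{j,0}(\widehat\sigma_j\ne0)+\mathbb P^{j,p}(\widehat\sigma_j\ne p)\ge1-\mathrm{TV}(\mathbb P^{j,0},\mathbb P^{j,p}).$$
Average over $\sigma$, uniform $j$ and uniform $p\ge1$. By Step 3, the left side averages to at most $1/2$. By Pinsker's and Jensen's inequalities, $\mathrm{KL}(\mathbb P^{j,0}\|\mathbb P^{j,p})$ averages to at least $1/2$.

Lemma 2.2(3) bounds this divergence by the sum of $2\eta^2x_i/u_i$ over the moved block. Therefore
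$$\sum_{j=1}^q\mathbb E\Big[\sum_{i\in G_j}\frac{x_i(v^\sigma)}{u_i}\,\Big|\,\sigma_j=0\Big]\ge\frac{qM}{4\eta^2}.$$
On the other hand, Lemma 2.2(2) and Step 2 give
$$\mathrm{Reg}_T(\pi,v^\sigma)\ge\frac\omega2\sum_{j:\sigma_j=0}\ \sum_{i\in G_j}\frac{x_i(v^\sigma)}{u_i}.$$
The right side has mean at least $\omega qM/(16\eta^2)\ge\omega nmq/(128\rho^2)$. It vanishes unless some $\sigma_j=0$.

Let $\mathcal W$ consist of the instances with some $\sigma_j=0$. It contains $u$ and has at most $q(M+1)^{q-1}\le(2N+2)^{\ell-1}$ elements. Combining the last bound with (4) proves Theorem 3.1.

For revenue estimation, replace $\kappa$ by $\kappa\underline r^2$ and decode by the nearest vector of assortment revenues. ∎

## C Proofs for Section 4: The Algorithm

We use the following guarantee of Agrawal et al. (2019, Theorem 4 in the arXiv version). For $v\in[0,V]^N$ and any capacity, their UCB policy has expected regret $\lesssim\sqrt{NT\log(NT)}+N\log^2(NT)$ over at most $T$ rounds. Here this is $\widetilde O(\sqrt{NT})$.

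**Conventions.** We analyze each procedure as if time were unlimited, and truncate it at its horizon. Truncation can only reduce regret. A truncated procedure outputs an arbitrary instance.

Every procedure below uses at most $CNKL^3/\varepsilon^2$ probes. Except with probability $T^{-5}$, a given probe lasts at most $CKL$ rounds. Unless one lasts longer, Assumption 2.1 ensures that all probes fit into $T/4$ rounds.

If $\bar v_i\ge v_i$, a batch mean meets its precision with probability at least $3/4$, by Chebyshev's inequality. By Hoeffding's inequality, a measurement then fails with probability at most $T^{-5}$.

All failure events, including those introduced below, have total probability at most $T^{-2}$. They add $O(1)$ to the expected regret and at most $\varepsilon/2$ to the expected loss. We charge each probe its conditional expected regret.

### C.1 Calibration

**Step 1: A base assortment.** Run MNL-UCB for $\lceil T/4\rceil$ rounds. Let $\widehat S$ be the assortment offered in a uniformly random one of them, so that $\mathbb E\Delta(\widehat S)=\widetilde O(\sqrt{N/T})$.

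Offer $\widehat S$ for another $\lceil T/4\rceil$ rounds. Let $\widehat R$ be the average revenue and $\widehat p$ the choice frequencies. For $j\in\widehat S$, set $v_j'=\min\{V,\widehat p_j/\widehat p_0\}$, or $v'_j=V$ if $\widehat p_0=0$.

The true probabilities $p$ satisfy $p_0\ge1/(1+KV)$, so $|v_j'-v_j|\lesssim K\|\widehat p-p\|_\infty$. Define
$$\xi=\varepsilon+C\Big(K\Delta(\widehat S)+|\widehat R-R^*|+\max_{j\in\widehat S}|v_j'-v_j|\Big).$$
Hoeffding's inequality gives $\mathbb E\xi\le\varepsilon+\widetilde O(K\sqrt{N/T})$. With Assumption 2.1, we obtain
$$\mathbb E\big[NK\xi/\varepsilon^2\big]=\widetilde O(\sqrt{NT}),\qquad T\,\mathbb E|\widehat R-R^*|=\widetilde O(\sqrt{NT}). \tag{5}$$

**Step 2: Assortments for probing.** If $|\widehat S|=K$, let $j^*\in\widehat S$ minimize $v_j'(r_j-\widehat R)$, let $\widehat\lambda$ be the minimum, and put $S^-=\widehat S\setminus\{j^*\}$. Otherwise put $\widehat\lambda=0$ and $S^-=\widehat S$.

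Probe each $i\in\widehat S$ with $\widehat S$, and set $d_i=0$. Probe each other $i$ with $S^-\cup\{i\}$, and set
$$d_i=\big(\widehat\lambda-v_i(r_i-\widehat R)\big)_+.$$
In the latter case, a probe has expected regret $Z_{\widehat S}\Delta(\widehat S)+g_{j^*}-g_i$, where $g_{j^*}$ is read as $0$ if $|\widehat S|<K$. Any $K$ products include one with $g_j\le\lambda$. So, for a large enough constant in $\xi$ and for every $i$,
$$\text{regret of a probe of }i\ \le\ d_i+\xi,\qquad d_i\le\min\{2V,\ \delta_i+\xi-\varepsilon\}. \tag{6}$$

**Step 3: Rough attractions.** Let $\zeta=\varepsilon/K$. For each $i$, take the median $v_i''$ of $\lceil40L\rceil$ batch means of $\lceil4(1+V)/\zeta\rceil$ probes each. Except with probability $T^{-5}$,
$$|v_i''-v_i|\le\sqrt{v_i\zeta}\le(v_i+\zeta)/2.$$
Then $\bar v_i=\min\{V,2v_i''+\zeta\}$ satisfies
$$v_i\le\bar v_i\le3v_i+2\varepsilon/K. \tag{7}$$
This step has regret $\lesssim NKL(1+\xi)/\varepsilon\lesssim LNK\xi/\varepsilon^2$.

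**Step 4: Rough costs.** The quantity $d_i$ is a known 1-Lipschitz function of $v_i$. For $\tau=1,1/2,1/4,\ldots$, measure $i$ to precision $\tau$, which gives $\widehat d$ with $|\widehat d-d_i|\le\tau$. Stop when $\widehat d\ge2\tau$ or $\tau\le\varepsilon$, and set $\bar d_i=\widehat d+\tau$. Then
$$d_i\le\bar d_i\le3d_i+2\varepsilon\le3\delta_i+3\xi. \tag{8}$$
A level $\tau<1$ is reached only if $d_i\le6\tau$. Each level therefore has regret $\lesssim L(\tau+\xi)/\tau^2$, and the whole step has regret $\lesssim LN\xi/\varepsilon^2$.

By (5), calibration has expected regret $\widetilde O(\sqrt{NT})$.

**Consequences.** By (7), every $b^{(\ell)}$ satisfies the hypothesis of Lemma 2.3.

Let $\bar\Gamma_\ell$ be the value of (1) with $(\bar v,\bar d)$ in place of $(v,\delta)$. By (7) and (8),
$$\bar d_i\bar v_i\le9\delta_iv_i+6\delta_i\varepsilon/K+3\xi\bar v_i.$$
Insert the $y$ that is optimal for $\Gamma_\ell(v)$, and note that the new weights are at least the old ones. This yields
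$$\bar\Gamma_\ell\le9\Gamma_\ell(v)+CNK\xi. \tag{9}$$

Finally, suppose we measure every product once, at precisions $\tau_i\gtrsim\varepsilon(\bar v_i+1/K)$. This uses $\lesssim NKL/\varepsilon^2$ probes. By (6) and (8), its regret is
$$\lesssim L\sum_i\frac{\bar d_i\bar v_i}{\tau_i^2}+\frac{LNK\xi}{\varepsilon^2}. \tag{10}$$

### C.2 Proof of Theorem 4.1

**Correctness.** Condition on the calibration, fix $w\in\mathcal W$, and let $h=w-v$. Define
$$E_k^-=\{\exists i:|h_i|>\tau_{ik}\},\qquad E_k^+=\{\exists i:|h_i|>3\tau_{ik}\}.$$
When all measurements are accurate, $E_k^+$ implies that trial $k$ objects, and an objection implies $E_k^-$. These events depend only on $(U_{ik})_i$, so they are independent across trials.

If $D(v,w)\le c_1\gamma=\kappa\theta$, Lemma 2.3 gives $\|h\|_b\le\theta$. Hence
$$\mathbb P(E_k^-)\le\sum_i\frac{(|h_i|-\theta b_i)_+}{4\theta}\le\frac14.$$
If $D(v,w)>\gamma/2=120\theta$, the same lemma gives $\|h\|_b>24\theta$. Hence
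$$1-\mathbb P(E_k^+)=\prod_i\Big(1-\frac{(|h_i|-3\theta b_i)_+}{12\theta}\Big)_+\le e^{-2}<\frac14.$$
Apply Hoeffding's inequality and a union bound over $\mathcal W$. Apart from measurement failures, some required verdict is wrong with probability at most $2^\ell e^{-n/8}\le T^{-5}$.

**Regret.** Since $\mathbb E(b_i+4U)^{-2}=1/(b_i(b_i+4))$,
$$\mathbb E\Big[\big(b_i+4\min_kU_{ik}\big)^{-2}\Big]\le\min\Big\{\frac1{b_i^2},\frac n{b_i}\Big\}\le\frac2{b_i(b_i+1/n)}\lesssim\frac L{b_i(b_i+1/\ell)}.$$
By (10), the audit has conditional expected regret $\lesssim L^2\bar\Gamma_\ell/\gamma^2+LNK\xi/\varepsilon^2$. Now apply (9) and (5).

**The radius.** After one calibration, audit $\{w\}$ with $\ell=1$ at the levels $\varepsilon,2\varepsilon,4\varepsilon,\ldots$ that do not exceed $1$. Let $\widehat e$ be the smallest level at which $w$ is accepted, or $1$ if there is none. Correctness of the verdicts gives
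$$D(v,w)\le\widehat e\le2\max\{D(v,w)/c_1,\varepsilon\}.\qquad∎$$

### C.3 Proof of Theorem 4.2

Outside the failure events, an accepted forecast has loss at most $\varepsilon/2$. In Step 3 of the algorithm, $\|\widehat v-v\|_{b^{(\infty)}}\le\varepsilon/10$, so Lemma 2.3 gives the same bound. The pair is therefore $\varepsilon$-honest.

Write $\ell=\ell(v)$. If $\ell\le K/2$, the loop contains a stage $\ell'\in[\ell,2\ell)$, and it stops by that stage. By (2), every stage that is run has $\Gamma_{\ell'}\le2\Gamma_\ell$.

If $\ell>K/2$, then $\Gamma_\infty\le3\Gamma_\ell$. This bounds the price of every audit. It also bounds the cost of Step 3, by (9) and (10).

There are $O(L)$ stages, and Step 4 adds $\widetilde O(\sqrt{NT})$. ∎

### C.4 Proof of Theorem 4.3

**Part (i).** The honest pair itself serves for every $B$. The second claim is Theorem 3.1 with $\ell=1$.

**Part (ii).** Calibrate. Then, for $B=1,2,4,\ldots$ up to $2T$, repeat the following $\lceil4L\rceil$ times.

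1. Run the pair promised for level $B$ on $T$ fresh rounds.
2. Abort the run if its cumulative revenue after $t$ rounds falls below $t\widehat R-8B-C\sqrt{TL}$.
3. If the run finishes, audit its output with $\ell=1$ at level $\varepsilon$.

At the first acceptance, output that forecast and switch to MNL-UCB. The procedure fits into $O(TL^2)$ rounds.

By the Hoeffding and Azuma inequalities, the following hold outside the failure events. First, $\widehat R\le R^*+O(\sqrt{L/T})$. Second, throughout each run, the cumulative revenue is within $O(\sqrt{TL})$ of $\sum_tR(S_t,v)$. So every run at level $B$ satisfies
$$\sum_t\Delta(S_t)\lesssim B+\sqrt{TL}+T|\widehat R-R^*|,$$
whether or not its promise is true. For large enough $C$, a run with $\sum_t\Delta(S_t)\le8B$ is not aborted.

Consider the level $B\in[F(v),2F(v))$, where the promise is true. By Markov's inequality, an uninterrupted run has $\sum_t\Delta(S_t)\le8B$ and loss at most $c_1\varepsilon$ with probability at least $3/4$. Such a run finishes, and its output is accepted. The procedure therefore stops by this level, except with additional probability $4^{-4L}\le T^{-5}$.

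Any accepted output has loss at most $\varepsilon/2$, which proves honesty. By (5), the runs cost $\widetilde O(F(v)+\sqrt{NT})$ in total. The $O(L^2)$ audits cost $\widetilde O(\Gamma_1(v)/\varepsilon^2+\sqrt{NT})$. ∎

### C.5 Proof of Corollary 4.4

**Part (i).** The upper bound follows from Theorem 4.2, since $\Gamma_\infty\le N$ and $\sqrt{NT}\le N/\varepsilon^2$.

For the lower bound, apply Theorem 3.1 to Example 3.2, with $\ell=K$ and $\underline r=1/4$. Assumption 2.1 gives
$$\frac{NK}\varepsilon\le\frac{\sqrt{NT}}{\sqrt{C_0}L^6}\le\frac N{\sqrt{C_0}L^6\varepsilon^2},$$
so the subtracted term is absorbed when $C_0$ is large.

**Part (ii).** The same lower bound gives an instance $v$ with regret $\widetilde\Omega(N/\varepsilon^2)$ and $\|v\|_1\le3N/K$. Run Algorithm 2 with the one-element list $(v)$. By (2), its regret at $v$ is $\widetilde O(N/(K\varepsilon^2))$. Its regret is $\widetilde O(N/\varepsilon^2)$ everywhere. ∎

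## D Proofs for Section 5: Extensions

### D.1 Proof of Theorem 5.1

Fix $i$ with $v_i>0$. Obtain $w$ by moving $v_i$ by $8\varepsilon\le1/4$, upward if $v_i\le1/2$ and downward otherwise.

By Markov's inequality, rounding $\widehat v_i$ to the nearer of $v_i$ and $w_i$ errs with probability at most $1/4$ under each instance. Pinsker's inequality and Lemma 2.2(3) give
$$\tfrac12\le\mathrm{KL}(\mathbb P_v\|\mathbb P_w)\le128\varepsilon^2x_i(v)/v_i.$$
Lemma 2.2(2) now yields the lower bound.

For the upper bound, calibrate, measure every product to precision $\varepsilon/2$, and then run MNL-UCB. The regret bound follows from (5), (7), (8) and (10). ∎

### D.2 Proof of Theorem 5.2

**Part (i).** Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Normalizing the vectors $(\sqrt{u_i})_{i\in S\cup\{0\}}$ and $(\sqrt{w_i})_{i\in S\cup\{0\}}$ gives
$$H^2\big(P_u(\cdot\mid S),P_w(\cdot\mid S)\big)\le\frac4{1+u(S)}\sum_{i\in S}(\sqrt{u_i}-\sqrt{w_i})^2.$$
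We use the subadditivity lemma of Foster et al. (2024). For two laws of a finite sequence, $H^2$ is at most an absolute constant times the expected sum of the conditional $H^2$ values, with the expectation taken under the first law.

For $w\in\mathcal A$ we have $\mathrm{TV}(\mathbb P_u,\mathbb P_w)\ge1/2$, and so
$$\tfrac14\le H^2(\mathbb P_u,\mathbb P_w)\le C\sum_ix_i(u)(\sqrt{u_i}-\sqrt{w_i})^2.$$
Thus $4Cx(u)$ is separating, and Lemma 2.2(2) completes the proof.

**Part (ii).** Probe $i$ with an assortment attaining $\delta_i(u)$ in Lemma 2.2(1). In one trial, draw independent uniform $U_i$ and put
$$\tau_i^2=\frac{U_i+1/(2N)}{x_i}.$$
Skip $i$ if $x_i=0$ or $\tau_i^2\ge V$. Otherwise, let $\widetilde v_i$ be the median of $O(\log(N/\beta))$ batch means, each based on $\lceil36(1+V)/\tau_i^2\rceil\lesssim\tau_i^{-2}$ probes. Reject $u$ if $|\sqrt{\widetilde v_i}-\sqrt{u_i}|>\tau_i/2$ for some measured $i$. Perform $\lceil2\log(2/\beta)\rceil$ independent trials.

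Under any true instance $v$, with probability at least $1-\beta/2$, every estimate satisfies $|\widetilde v_i-v_i|\le\tau_i\sqrt{v_i}/3$. It then also satisfies $|\sqrt{\widetilde v_i}-\sqrt{v_i}|\le\tau_i/3$. On this event, the test does not reject when $v=u$.

If $v=w\in\mathcal A$, a trial rejects on this event whenever $|\sqrt{w_i}-\sqrt{u_i}|>\tau_i$ for some $i$. Such an $i$ is never skipped. The probability that no such $i$ exists is at most
$$\exp\Big(-\sum_i\big(x_i(\sqrt{w_i}-\sqrt{u_i})^2-\tfrac1{2N}\big)_+\Big)\le e^{-1/2}.$$
All trials therefore miss with probability at most $\beta/2$.

Finally, $\mathbb E\tau_i^{-2}=x_i\log(2N+1)$, and each probe of $i$ has expected regret $\delta_i(u)$ under $u$. Summing over products, batches and trials gives the stated bound. ∎
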